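# Model Aggregation and Markov Processes: Stochastic Orders with Couplings and Suprema

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model aggregation replaces a set of risk models by its supremum under a stochastic order. We ask which orders allow this, within the class of coupling orders, whose test functions are closed under pointwise maxima. On a compact metric space, with continuous test functions that separate points, every pair of models has a supremum if and only if the order is obtained by stopping a single absorbed Markov process. The robust model is then given by an infimum of expected occupation measures. On $\mathbb R^d$, a coupling order with continuous increasing test functions can admit suprema only if it compares the laws of one scalar index. Finally, among increasing coupling orders on $[0,1]$ covered by the first result, and among distortion risk measures other than the mean, aggregation reproduces the worst-case risk on convex polytopes in exactly two cases: Value-at-Risk with first-order dominance, and Expected Shortfall with the increasing convex order. No invariance of the order is assumed in any result.

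## 1 Introduction

An analyst who holds several plausible models of a loss often needs one conservative model for simulation, capital calculation and optimization. Mao, Wang and Wu (2022) proposed the supremum of the uncertainty set under a stochastic order, and called this the *model aggregation* (MA) approach. They developed it for first-order dominance $\preceq_1$ and the increasing convex order $\preceq_2$ on the real line. They also compared it with the *worst-case risk* (WR) approach. Under standard axioms, agreement of the two approaches characterizes Value-at-Risk (VaR) for $\preceq_1$ and Expected Shortfall (ES) for $\preceq_2$.

The order is an input to that theory, and its authors suggest carrying it over to other orders and to multivariate risks. The obstacle is the existence of suprema, which has mostly been examined one order at a time. Kertz and Rösler (2000) and Nendel (2019) treat the classical univariate orders. Kamae, Krengel and O'Brien (1977) show that the usual multivariate order is not a lattice, and Müller and Scarsini (2006) decide many further cases. Later work on functionals that preserve suprema also takes the order as given (Chambers, Miller, Wang and Wu, 2024; Kupper and Zapata, 2024). This leaves three questions.

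- **Q1.** Which stochastic orders admit model aggregation, and how is the robust model computed?
- **Q2.** Can the approach be extended to multivariate losses by a suitable choice of order?
- **Q3.** Do VaR and ES remain special when the order is not chosen in advance?

We answer them for *coupling orders*. Informally, these are the orders under which a riskier model is obtained by worsening each outcome separately, possibly at random. They include the usual, convex and increasing convex orders in every dimension. Yang and Yang (2026) identify them as exactly the integral orders that admit order-preserving couplings.

Section 3 answers Q1 on an arbitrary compact metric space. A coupling order with continuous separating test functions admits suprema if and only if there is a Markov process such that "$\nu$ is riskier than $\mu$" means "the process started from $\mu$ can be stopped with law $\nu$" (Theorem 1). The orders $\preceq_1$ and $\preceq_2$ correspond to uniform motion and reflected Brownian motion. Their two aggregation formulas are instances of a single formula.

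Section 4 answers Q2 on $\mathbb R^d$, without compactness. If the test functions are continuous and increasing, suprema can exist only when they are all functions of one scalar index (Theorem 2). If monotonicity is given up, a joint robust model can be constructed in dimension at least three for uniformly bounded models with a common mean (Proposition 1).

Section 5 answers Q3 for distortion risk measures of losses in $[0,1]$. Apart from the mean, agreement of MA and WR determines the order and the risk measure together (Theorem 3).

The passage from a Markov process to suprema is classical potential theory; see Rost (1971). Our contribution is the converse. Potential theory does construct Markov processes from cones of functions, but it assumes a pointwise decomposition axiom on the cone (Mokobodzki, 1970; Bliedtner and Hansen, 1986), or starts from given hitting distributions (Knight and Orey, 1964). For finite kernels, the related lower envelope principle was studied by Choquet and Deny (1956). The new step here, Proposition 2, produces hitting distributions from the existence of suprema of probability measures. The later steps adapt the classical constructions. All proofs are in the appendices.

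## 2 Preliminaries and notation

Let $E$ be a metric space with its Borel sets. We write $\mu(f)=\int f\,d\mu$, and $\delta_x$ for the point mass at $x$. A kernel $V$ acts on functions by $f\mapsto Vf$ and on measures by $\mu\mapsto\mu V$. The relation $\le$ between measures is setwise, and "increasing" is meant in the weak sense.

### 2.1 Coupling orders and suprema

A *domain* is a nonempty convex set $\mathcal M$ of probability measures on $E$ that contains every probability measure $\nu$ satisfying $\nu\le c\mu$ for some $\mu\in\mathcal M$ and $c<\infty$. Examples on $\mathbb R^d$ are the distributions with finite mean, with compact support, or with finite support.

**Definition 1.** Let $\mathcal U$ be a convex cone of real Borel functions, integrable under every member of $\mathcal M$. Suppose that $\mathcal U$ contains all constants and is closed under pointwise maxima of pairs. The *coupling order* generated by $\mathcal U$ is the preorder
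$$\mu\preceq\nu\iff \mu(u)\le\nu(u)\ \text{ for all }u\in\mathcal U .$$
It is *increasing* if $E\subseteq\mathbb R^d$ and every $u\in\mathcal U$ is increasing. It is *regular* if $E$ is compact, $\mathcal M$ consists of all probability measures, and $\mathcal U\subseteq C(E)$ separates points.

The name comes from the theorem of Strassen (1965) and Meyer (1966). In the regular case, $\mu\preceq\nu$ holds exactly when $\nu=\mu T$ for a Markov kernel $T$ with $\delta_x\preceq T(x,\cdot)$ for all $x$. On $[0,1]$, the continuous increasing functions generate $\preceq_1$, and the continuous increasing convex functions generate $\preceq_2$.

The space $\mathcal D=\mathcal U-\mathcal U$ is closed under pointwise maxima and minima, because $(u-v)_+=\max\{u,v\}-v$. In the regular case $\mathcal D$ is dense in $C(E)$ by the Stone–Weierstrass theorem, so $\preceq$ is a weakly closed partial order.

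A *supremum* $\bigvee\mathcal F$ of $\mathcal F\subseteq\mathcal M$ is a least upper bound in $\mathcal M$. The order *admits suprema* if every pair $\mu,\nu$ has a supremum $\mu\vee\nu$. A set and its convex hull have the same upper bounds.

### 2.2 Markov processes and stopping orders

Let $E$ be compact. An *absorbed Markov process* is a time-homogeneous strong Markov process $X$ on $E$ with the following properties:

- its transition function is Borel, its paths are càdlàg, and $X_0=x$ under $\mathbb P_x$;
- it has an absorbing state $\partial$ whose hitting time $\zeta$ satisfies $\sup_x\mathbb E_x[\zeta]<\infty$.

Filtrations are right-continuous. The *Green kernel* of $X$ is
$$V(x,A)=\mathbb E_x\int_0^\zeta \mathbf 1_A(X_t)\,dt .$$
The *stopping order* of $X$ places $\nu$ above $\mu$ if $\nu$ is the law of $X_\tau$ under $\mathbb P_\mu$ for some randomized stopping time $\tau\le\zeta$. By the theorem of Rost (1971), in its version for right processes (Fitzsimmons, 1991),
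$$\nu\text{ is above }\mu\text{ in the stopping order}\iff \nu V\le\mu V. \tag{1}$$

## 3 Stochastic orders that admit model aggregation

A coupling order generally allows many ways of worsening an outcome. Our main result says that suprema exist exactly when all of them come from one random evolution, so that the only choice left is when to stop.

**Theorem 1.** *For a regular coupling order $\preceq$, the following are equivalent.*

*(a) Every pair of probability measures has a supremum.*

*(b) Every nonempty set of probability measures has a supremum.*

*(c) The order $\preceq$ is the stopping order of an absorbed Markov process.*

*In this case, with $V$ the Green kernel of the process, the robust model is uniquely determined by*
$$\Big(\bigvee\mathcal F\Big)V=\inf_{\mu\in\mathcal F}\mu V, \tag{2}$$
*where the infimum is the largest measure lying below every $\mu V$.*

**Example 1.** Let $E=[0,1]$. Write $F_\mu$ for the distribution function and $\pi_\mu(y)=\int(x-y)_+\,\mu(dx)$.

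- For $X_t=\min\{X_0+t,1\}$ we have $\mu V(dy)=F_\mu(y)\,dy$. The stopping order is $\preceq_1$, and (2) takes the infimum of the distribution functions.
- For Brownian motion reflected at $0$ and absorbed at $1$ we have $\mu V(dy)=2(1-y-\pi_\mu(y))\,dy$. The stopping order is $\preceq_2$, and (2) takes the supremum of the functions $\pi_\mu$.

These are the two formulas in Proposition 1 of Mao, Wang and Wu (2022), for losses in $[0,1]$.

**Remark 1.** Every absorbed Markov process with $V(C(E))\subseteq C(E)$ gives an example. Take $\mathcal U=\{u\in C(E):u(x)\le\mathbb E_x[u(X_t)]\text{ for all }x,t\}$. This cone is closed under maxima and contains $-V\varphi$ for continuous $\varphi\ge0$. It generates the stopping order by optional stopping and (1). It separates points because $V(x,\cdot)$ determines the resolvent at $x$, and hence $x$.

Although condition (a) asks only for existence, it forces aggregation to commute with mixtures.

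**Corollary 1.** *Let $\preceq$ be a regular coupling order that admits suprema.*

*(i) For every nonempty $\mathcal F$, every probability measure $\kappa$ and every $\varepsilon\in[0,1]$,*
$$\bigvee\{(1-\varepsilon)\kappa+\varepsilon\mu:\mu\in\mathcal F\}=(1-\varepsilon)\kappa+\varepsilon\bigvee\mathcal F .$$

*(ii) If $E=[0,1]$, the order is increasing if and only if, for all $x\le y$, the process started at $x$ almost surely enters $[y,1]$ and does so at $y$.*

**Remark 2.** The coupling assumption cannot be dropped. The increasing concave order on $[0,1]$ is a lattice, being the reverse of $\preceq_2$ after reflection. It places $(\delta_0+\delta_1)/2$ below $\delta_{1/2}$ but does not place $\delta_1$ below $\delta_{1/2}$. Hence it is not a stopping order.

## 4 MA approach for multivariate risks

### 4.1 Increasing orders

An order for loss vectors should regard componentwise larger losses as riskier. The standard multivariate coupling orders with this property have no suprema. The next theorem shows that this cannot be repaired without reducing the loss vector to a number.

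**Theorem 2.** *Let $\mathcal M$ be a domain on $\mathbb R^d$ containing all point masses. Let $\preceq$ be a coupling order generated by a cone $\mathcal U$ of continuous increasing functions. If $\preceq$ admits suprema, then there is a continuous increasing $\Lambda:\mathbb R^d\to\mathbb R$ such that every $u\in\mathcal U$ is an increasing function of $\Lambda$.*

*In particular, the comparison of two loss vectors $\mathbf Y$ and $\mathbf Z$ depends only on the laws of $\Lambda(\mathbf Y)$ and $\Lambda(\mathbf Z)$. For $d\ge2$, the order is not antisymmetric.*

In their portfolio applications, Mao, Wang and Wu (2022) first map the loss vector to a scalar loss and then aggregate. Within the class of Theorem 2, such a reduction is unavoidable.

The coupling assumption is again needed. Comparing each marginal separately by $\preceq_1$ gives a preorder with suprema and no single index, although it ignores dependence entirely.

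### 4.2 A joint robust model without monotonicity

Theorem 1 places no restriction on dimension, so multivariate aggregation is possible for orders that are not increasing. For $d\ge3$, let $N\mu(y)=\int|x-y|^{2-d}\mu(dx)$ be the Newtonian potential. Brownian motion gives the following illustration.

**Proposition 1.** *Let $d\ge3$, and let $\mathcal F$ be a nonempty set of distributions on $\mathbb R^d$ with a common mean and support in a common ball. There is a distribution $\mu^*$ on $\mathbb R^d$ such that*
$$N\mu^*=\operatorname*{ess\,inf}_{\mu\in\mathcal F}N\mu\quad\text{Lebesgue-a.e.}$$
*It has finite mean and dominates every member of $\mathcal F$ in the convex order.*

Thus $\mu^*$ is conservative for every convex loss function at once. It is the least upper bound in the Brownian stopping order, though in general not in the convex order.

## 5 Joint characterization of orders and risk measures

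By a *distortion risk measure* on the distributions on $[0,1]$ we mean
$$\rho_h(\mu)=\int_0^1h\big(\mu((x,1])\big)\,dx ,$$
where $h:[0,1]\to[0,1]$ is increasing and left-continuous, with $h(0)=h(0+)=0$ and $h(1)=1$. For $\alpha\in(0,1)$, the choice $h=\mathbf 1_{(1-\alpha,1]}$ gives $\mathrm{VaR}_\alpha$, and $h(r)=\min\{r/(1-\alpha),1\}$ gives $\mathrm{ES}_\alpha$. The identity gives the mean.

Following Mao, Wang and Wu (2022), we say that $\rho$ satisfies *$\preceq$-cEMA* if MA and WR agree on convex polytopes. That is,
$$\rho\Big(\bigvee\mathcal F\Big)=\sup_{\mu\in\mathcal F}\rho(\mu)$$
whenever $\mathcal F$ is the convex hull of finitely many distributions.

**Theorem 3.** *Let $\preceq$ be an increasing regular coupling order on $[0,1]$ that admits suprema. Let $\rho$ be a distortion risk measure other than the mean. Then $\rho$ satisfies $\preceq$-cEMA if and only if, for some $\alpha\in(0,1)$, one of the following holds:*

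*(a) $\preceq$ is $\preceq_1$ and $\rho=\mathrm{VaR}_\alpha$;*

*(b) $\preceq$ is $\preceq_2$ and $\rho=\mathrm{ES}_\alpha$.*

Theorem 6 of Mao, Wang and Wu (2022) fixes the order and does not require the risk measure to be of distortion type. Theorem 3 assumes a distortion and derives the order, so neither contains the other. Under every other order in Theorem 3, and for every distortion risk measure except the mean, MA and WR disagree on some polytope.

## 6 Concluding remarks

Within the class of coupling orders, the results give the MA approach a common structure and mark its limits.

1. For regular orders, choosing an order with suprema amounts to choosing a Markov process, and (2) computes the robust model.
2. For continuous increasing test functions on $\mathbb R^d$, aggregation requires a scalar index.
3. In the setting of Theorem 3, requiring agreement with WR selects the two classical orders together with VaR and ES.

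Two questions remain open here. Remark 2 shows that a classification of all integral orders must contain more than stopping orders. Also, Theorem 1 is proved for compact state spaces. An unbounded version would have to restrict the stopping times, since Brownian motion on $\mathbb R$ can be stopped with any law.

# Technical Appendices

Appendix A contains the main new argument. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Lattice theory and simultaneous minimization

Let $\preceq$ be a coupling order on a domain $\mathcal M$. Extend it by the same inequalities to $\mathcal M_+=\{c\mu:c\ge0,\ \mu\in\mathcal M\}$. Comparable measures have equal mass. The first lemma is a standard form of Strassen's theorem.

**Lemma 1.** *If $\mu_1+\mu_2\preceq\nu$ in $\mathcal M_+$, then $\nu=\nu_1+\nu_2$ for some $\nu_i\in\mathcal M_+$ with $\mu_i\preceq\nu_i$.*

*Proof.* The set of $\varphi\in L^\infty(\nu)$ with $0\le\varphi\le1$ is convex and weak* compact. For $u_1,u_2\in\mathcal U$, the maximum over this set of
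$$\nu\big(\varphi u_1+(1-\varphi)u_2\big)-\mu_1(u_1)-\mu_2(u_2)$$
is $\nu(\max\{u_1,u_2\})-\mu_1(u_1)-\mu_2(u_2)\ge0$. By the minimax theorem, one $\varphi$ makes the expression nonnegative for all $u_1,u_2$. Take $\nu_1=\varphi\nu$ and $\nu_2=(1-\varphi)\nu$, and set $u_2=0$ or $u_1=0$. ∎

For the rest of this appendix, **assume that $\preceq$ admits suprema and that a point mass $\delta_\partial$ is a greatest element of $\mathcal M$.** Put
$$\mathbb M=\mathcal M_+-\mathcal M_+,\qquad \mathbb M_0=\{\sigma\in\mathbb M:\sigma(E)=0\},\qquad \mathcal C=\{\nu-\mu:\mu,\nu\in\mathcal M_+,\ \mu\preceq\nu\}.$$
The cone $\mathcal C$ spans $\mathbb M_0$, because it contains $\delta_\partial-\mu$ for every $\mu\in\mathcal M$.

Let $\mathcal S$ be the cone of all linear functionals on $\mathbb M$ that are nonnegative on $\mathcal C$. It contains $\mathcal U$, acting by integration, but its members need not be given by functions. Let $\mathcal L$ be the space of restrictions of $\mathcal S-\mathcal S$ to $\mathbb M_0$. We write $f\sqsubseteq g$ if $f\le g$ on $\mathcal C$. A positive element $w$ of $\mathcal L$ is regarded as a member of $\mathcal S$ by setting $w(\delta_\partial)=0$.

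**Lemma 2.** *The space $(\mathcal L,\sqsubseteq)$ is a vector lattice, and for $\sigma\in\mathcal C$ its join satisfies*
$$(f\sqcup g)(\sigma)=\sup\{f(\sigma_1)+g(\sigma_2):\sigma_1,\sigma_2\in\mathcal C,\ \sigma_1+\sigma_2=\sigma\}. \tag{3}$$

*Proof.* Let $\sigma_1,\sigma_2,\tau_1,\tau_2\in\mathbb M_0$ satisfy $\tau_j-\sigma_i\in\mathcal C$ for all $i,j$. Put $\kappa=\delta_\partial+|\sigma_1|+|\sigma_2|+|\tau_1|+|\tau_2|$. The measures $\kappa+\sigma_i$ and $\kappa+\tau_j$ belong to $\mathcal M_+$ and have equal mass. Hence $\big((\kappa+\sigma_1)\vee(\kappa+\sigma_2)\big)-\kappa$ lies above both $\sigma_i$ and below both $\tau_j$ in the order given by $\mathcal C$.

So $\mathbb M_0/(\mathcal C\cap-\mathcal C)$ has a generating cone and the Riesz interpolation property. The Riesz–Kantorovich theorem states that the differences of positive functionals on such a space form a vector lattice with join (3); see Aliprantis and Tourky (2007, Chapter 1). ∎

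We write $\sqcap$ for the meet and $f^-=(-f)\sqcup0$. These operations are not the pointwise ones.

For $s\in\mathcal S$ and a Borel set $B\ni\partial$, define
$$R_Bs(\mu)=\inf\{s(\nu):\nu\in\mathcal M_+,\ \nu\succeq\mu,\ \nu\text{ is carried by }B\},\qquad\mu\in\mathcal M_+ .$$
This value lies between $s(\mu)$ and $\mu(E)s(\delta_\partial)$, and it equals $s(\mu)$ if $\mu$ is carried by $B$. The map $R_Bs$ is positively homogeneous, subadditive and $\preceq$-increasing. It is superadditive by Lemma 1. It therefore extends to an element of $\mathcal S$.

**Lemma 3.** *Let $B\ni\partial$ be Borel. Suppose that $a_1,\dots,a_k\in\mathcal S-\mathcal S$ are nonnegative on $\mathcal M_+$ and vanish on measures carried by $E\setminus B$. If $w\in\mathcal S$ and $w\sqsubseteq\sum_ia_i^-$, then $R_Bw=w$.*

*Proof.* The functional $e=R_Bw-w$ is nonnegative on $\mathcal M_+$ and vanishes on measures carried by $B$. Given $\mu\preceq\nu$, apply Lemma 1 to $\mu=\mu|_B+\mu|_{E\setminus B}$. By (3),
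$$(e\sqcup a_i)(\nu-\mu)\ge e(\nu_1-\mu|_B)+a_i(\nu_2-\mu|_{E\setminus B})=e(\nu_1)+a_i(\nu_2)\ge0 .$$
Thus $e^-\sqcap a_i^-=(e\sqcup a_i)^-=0$ for each $i$.

Since $R_Bw\in\mathcal S$, we also have $e^-\sqsubseteq w\sqsubseteq\sum_ia_i^-$. Hence $e^-\sqsubseteq\sum_i(e^-\sqcap a_i^-)=0$, which means that $e\in\mathcal S$. For $\mu\in\mathcal M$ we conclude that $0\le e(\mu)\le e(\delta_\partial)=0$. ∎

The next proposition says that finitely many test functions nearly agree on the least risky way to approach a target set.

**Proposition 2.** *Let $K\ni\partial$ be Borel, and let $g\in\mathcal D$ be nonnegative and zero on $K$. Let $u_1,\dots,u_k\in\mathcal U$ be bounded on $K$. For every $\mu\in\mathcal M$ and $\varepsilon>0$ there is $\nu\succeq\mu$, carried by $\{g<1\}$, such that*
$$\nu(u_i)\le R_Ku_i(\mu)+\varepsilon\qquad\text{for all }i=1,\dots,k .$$

*Proof.* We may assume that $u_i(\partial)=0$. In Steps 1 and 2 we fix one $u=u_i$ and put $s=R_Ku$. For some $c>0$ we have $-c\le s\le0$ on $\mathcal M$, and $s(\delta_\partial)=0$.

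*Step 1: splitting $-s$.* Put $\chi=c\min\{(3g-1)_+,1\}$ and write $\chi=v-v'$ with $v,v'\in\mathcal U$. For $\mu\in\mathcal M_+$ define
$$a(\mu)=\sup\{-s(\mu_1)-\mu_1(\chi):0\le\mu_1\le\mu\},\qquad b=-s-a .$$
The map $a$ is additive and positively homogeneous, by the Riesz decomposition property of measures. Moreover,
$$(a+s+v)(\mu)=\sup\{\mu_1(v')+(s+v)(\mu_2):\mu_1,\mu_2\ge0,\ \mu_1+\mu_2=\mu\},$$
and this is $\preceq$-increasing by Lemma 1. Hence $a,b\in\mathcal S-\mathcal S$.

Both $a$ and $b$ are nonnegative on $\mathcal M_+$. The functional $a$ vanishes on measures carried by $\{g\ge2/3\}$, and $b$ vanishes on measures carried by $\{g\le1/3\}$. Since $0\sqsubseteq s=-a-b\sqsubseteq a^-+b^-$, we obtain
$$s\sqsubseteq a^-+w,\qquad\text{where } w=s\sqcap b^- . \tag{4}$$

*Step 2: $w=0$.* Let $B=\{g>1/3\}\cup\{\partial\}$. Lemma 3 gives $R_Bw=w$. Also $R_Ks=s$, since $s$ and $u$ agree on measures carried by $K$. Together with $0\sqsubseteq w\sqsubseteq s$, this gives $R_Kw=w$.

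Given $\mu_0\in\mathcal M$ and $\eta>0$, we can therefore choose $\mu_0\preceq\mu_1\preceq\mu_2\preceq\cdots$ such that, for all $n\ge1$, the measure $\mu_{2n-1}$ is carried by $K$, the measure $\mu_{2n}$ is carried by $B$, and $w(\mu_n-\mu_{n-1})\le2^{-n}\eta$.

Write $\min\{3g,1\}=v_1-v_2$ with $v_1,v_2\in\mathcal U$. Then
$$\mu_{2n}(E\setminus\{\partial\})=(\mu_{2n}-\mu_{2n-1})(v_1-v_2)\le(\mu_{2n}-\mu_{2n-1})(v_1).$$
The right side tends to zero, because $\mu_n(v_1)$ increases and is at most $v_1(\partial)$. Since
$$0\le w(\delta_\partial-\mu_0)\le\eta+s(\delta_\partial-\mu_{2n})\le\eta+c\,\mu_{2n}(E\setminus\{\partial\}),$$
and $\mu_0$ and $\eta$ are arbitrary, $w=0$.

*Step 3: conclusion.* By (4), each $s_i=R_Ku_i$ satisfies $s_i\sqsubseteq a_i^-$, where $a_i$ vanishes on measures carried by $\{g\ge1\}$. Apply Lemma 3 to $\sum_is_i$ and the set $\{g<1\}$. It yields $\nu\succeq\mu$, carried by that set, with $\sum_is_i(\nu-\mu)\le\varepsilon$. Each summand is nonnegative, so $\nu(u_i)\le s_i(\nu)\le s_i(\mu)+\varepsilon$. ∎

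## B Proofs for results in Section 3

Besides (1), we use two classical theorems.

**Hunt's theorem** (Meyer, 1966, Chapter X; Bliedtner and Hansen, 1986, Section II.7). Let $V$ be a bounded kernel on a measurable space. Suppose that, for all constants $c\ge0$ and bounded measurable $\varphi,\psi\ge0$, the inequality $c+V\psi\ge V\varphi$ holds everywhere as soon as it holds on $\{\varphi>0\}$. Then there is a resolvent of kernels $(V_\lambda)_{\lambda>0}$ with $\lambda V_\lambda1\le1$ and
$$V=V_\lambda+\lambda V_\lambda V=V_\lambda+\lambda VV_\lambda. \tag{5}$$

**Ray's theorem** (Ray, 1959; Getoor, 1975). Let $Q_\lambda$, $\lambda>0$, be Markov kernels on a compact metric space that preserve continuous functions and for which $(\lambda^{-1}Q_\lambda)$ is a resolvent. Suppose that the continuous $f\ge0$ satisfying $Q_\lambda f\le f$ for all $\lambda$ separate points. Then this is the resolvent of a càdlàg strong Markov process with Borel transition function. Its initial position need not equal its nominal starting point $z$. Its law from $z$ is determined by the measures $Q_\lambda(z,\cdot)$, $\lambda>0$.

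### B.1 Proof of Theorem 1: (a) implies (c)

Replacing $\mathcal U$ by its uniform closure does not change the order. Let $(u_n)$ be dense in $\mathcal U$, and put $u_*=\sum_n2^{-n}u_n/(1+\|u_n\|_\infty)\in\mathcal U$. Then
$$\mu\preceq\nu\ \text{ and }\ \mu(u_*)=\nu(u_*)\quad\Longrightarrow\quad\mu=\nu. \tag{6}$$
Let $\partial$ maximize $u_*$. By (6), $\mu\vee\delta_\partial=\delta_\partial$ for every $\mu$. So $\delta_\partial$ is the greatest element and Appendix A applies. Put $p=u_*(\partial)-u_*\ge0$.

**Step 1: hitting kernels.** Let $K\ni\partial$ be closed. By density and truncation, there is a nonnegative $g\in\mathcal D$ that vanishes on $K$ and is at least $1$ outside the $1/n$-neighborhood of $K$. Apply Proposition 2 to this $g$ and $u_1,\dots,u_n$, with $\varepsilon=1/n$, and take a weak limit point as $n\to\infty$.

The limit $\nu$ is carried by $K$, lies above $\mu$, and satisfies $\nu(u_i)\le R_Ku_i(\mu)$ for every $i$. Hence it is the least measure above $\mu$ carried by $K$. Denote it by $\mu H_K$.

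For $u\in\mathcal U$, the map $\mu\mapsto\mu H_K(u)=R_Ku(\mu)$ is affine. It is weakly lower semicontinuous, by compactness and closedness of the order. Such maps satisfy the barycentric formula (Alfsen, 1971, Chapter I), so $\mu H_K(u)=\int\delta_xH_K(u)\,\mu(dx)$ with a Borel integrand. As $\mathcal D$ is dense in $C(E)$, it follows that $H_K$ is a Borel Markov kernel and that $\mu H_K$ is its action on $\mu$.

**Step 2: decomposing $p$.** This step is an analogue of Hervé's (1962) decomposition of potentials. Cover $E$ by finitely many open balls $B_j=B(y_j,\delta)$. Choose nonnegative $g_j\in\mathcal D$ vanishing outside $B_j$, with $\sum_jg_j\ge p$. The functions
$$a_j=\min\{p,g_1+\dots+g_j\}-\min\{p,g_1+\dots+g_{j-1}\}$$
belong to $\mathcal D$, are nonnegative, vanish outside $B_j$, and sum to $p$. Thus $0\sqsubseteq u_*\sqsubseteq\sum_ja_j^-$ in $\mathcal L$.

By the Riesz decomposition property of the vector lattice $\mathcal L$, we can write $u_*=\sum_jw_j$ with $0\sqsubseteq w_j\sqsubseteq a_j^-$. Set $W_j(\mu)=w_j(\delta_\partial-\mu)$ for probability measures $\mu$. These functionals are nonnegative and $\preceq$-decreasing, and $\sum_jW_j(\mu)=\mu(p)$.

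Since $\mu H_K$ is least, $w_j(\mu H_K)=R_Kw_j(\mu)$. Lemma 3 therefore gives
$$w_j(\mu H_K-\mu)=0\qquad\text{for all }\mu\in\mathcal M_+\text{ and all closed }K\supseteq B_j\cup\{\partial\}. \tag{7}$$

**Step 3: the Green kernel.** Fix $\varepsilon>0$ and take a finite Borel partition $(E_i)$ of $E$ with $E_i\subseteq B(x_i,\varepsilon)$. Let $K_i=(E\setminus B(x_i,2\varepsilon))\cup\{\partial\}$, and put $T(x,\cdot)=H_{K_i}(x,\cdot)$ for $x\in E_i$. Then $Tp\le p$.

We claim that $T^np\to0$. For $\eta>0$, consider the pairs $(x,\nu)$ such that $p(x)\ge\eta$, $\delta_x\preceq\nu$, and $\nu$ is carried by $(E\setminus B(x,\varepsilon))\cup\{\partial\}$. They form a compact set on which $\nu\neq\delta_x$. By (6), $p(x)-\nu(p)\ge\gamma$ on this set for some $\gamma>0$. Hence
$$p\le\eta+\gamma^{-1}\|p\|_\infty\,(p-Tp).$$
Since $\sum_nT^n(p-Tp)\le p$, we get $\limsup_nT^np\le\eta$, which proves the claim.

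For $\varphi\in C(E)$, define the Borel function
$$V^\varepsilon\varphi=\sum_{n\ge0}T^n\big(\varphi\cdot(p-Tp)\big).$$
By the claim, $V^\varepsilon1=p$. Given a probability measure $\mu$, put $\mu_{n,i}=(\mu T^n)|_{E_i}$ and $\sigma_{n,i}=\mu_{n,i}H_{K_i}-\mu_{n,i}\in\mathcal C$. Because $0\le W_j(\mu T^n)\le\mu T^n(p)\to0$, we have
$$W_j(\mu)=\sum_{n,i}w_j(\sigma_{n,i}),\qquad\sum_jw_j(\sigma_{n,i})=\mu_{n,i}(p-Tp).$$
By (7), $w_j(\sigma_{n,i})=0$ unless $B_j$ meets $B(x_i,2\varepsilon)$. Let $\omega_\varphi$ be the modulus of continuity of $\varphi$. Comparing the terms with the same $(n,i)$ gives
$$\Big|\mu(V^\varepsilon\varphi)-\sum_j\varphi(y_j)W_j(\mu)\Big|\le\omega_\varphi(3\varepsilon+\delta)\,\|p\|_\infty. \tag{8}$$

The parameters $\varepsilon$ and $\delta$ are independent, so (8) shows that $V^\varepsilon\varphi$ converges uniformly as $\varepsilon\to0$. The limit defines a Borel kernel $V$ with $V1=p$. Moreover, $\mu V$ is the weak limit of $\sum_jW_j(\mu)\delta_{y_j}$ as $\delta\to0$. In particular,
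$$\mu\preceq\nu\quad\Longrightarrow\quad\nu V\le\mu V\ \text{ and }\ \|\mu V-\nu V\|=\mu(p)-\nu(p), \tag{9}$$
where the norm is total variation.

Next we show that
$$(\mu H_KV)|_K=(\mu V)|_K\qquad\text{for every closed }K\ni\partial. \tag{10}$$
By (7) and the weak limit formula, the two measures agree on the interior of $K$. Apply this to the closed $1/n$-neighborhoods $K^{(n)}$ of $K$. It shows that $\mu H_{K^{(n)}}V$ and $\mu V$ agree on $K$.

We have $\mu\preceq\mu H_{K^{(n)}}\preceq\mu H_K$, and every weak limit point of $\mu H_{K^{(n)}}$ is carried by $K$. So $\mu H_{K^{(n)}}\to\mu H_K$ weakly. By (9) and continuity of $p$, we obtain $\|\mu H_{K^{(n)}}V-\mu H_KV\|\to0$. This proves (10).

Since $p(\partial)=0$, we have $V(\partial,\cdot)=0$. Taking $K=\{\partial\}$ in (10) then gives $V(\cdot,\{\partial\})=0$.

**Step 4: the resolvent.** Let $\mathcal P$ be the cone of bounded Borel functions $f\ge0$ such that $\nu(f)\le f(x)$ whenever $\delta_x\preceq\nu$. It is closed under minima. It contains the nonnegative constants and the functions $u(\partial)-u$ for $u\in\mathcal U$. By (9) it contains $V\psi$ for every bounded Borel $\psi\ge0$.

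Suppose that $f\in\mathcal P$, that $\varphi\ge0$ is bounded and Borel, and that $f\ge V\varphi$ on $\{\varphi>0\}$. For compact $K\subseteq\{\varphi>0\}$, (10) gives
$$V(\varphi\mathbf 1_K)=H_{K\cup\{\partial\}}V(\varphi\mathbf 1_K)\le H_{K\cup\{\partial\}}f\le f .$$
By inner regularity, $f\ge V\varphi$ everywhere. Hunt's theorem therefore provides a resolvent $(V_\lambda)$ satisfying (5).

For $f\in\mathcal P$, put $\varphi=f-\lambda V_\lambda f$. By (5), $V\varphi=V_\lambda f$, so $f=\varphi+\lambda V\varphi$. The inequality $f+\lambda V\varphi_-\ge\lambda V\varphi_+$ thus holds on $\{\varphi>0\}$, and hence everywhere by the previous paragraph. This means that $\varphi\ge0$. We have shown
$$\lambda V_\lambda f\le f\quad\text{and}\quad\lambda V_\lambda f=V(\lambda\varphi)\ \text{ with }\varphi\ge0. \tag{11}$$

Define the Markov kernels
$$Q_\lambda(x,\cdot)=\lambda V_\lambda(x,\cdot)+(1-\lambda V_\lambda1(x))\,\delta_\partial .$$
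The family $(\lambda^{-1}Q_\lambda)$ is a resolvent, as one checks on constants and on functions vanishing at $\partial$. Each $f\in\mathcal P$ attains its minimum at $\partial$. Applying (11) to $f-f(\partial)$ gives $Q_\lambda f\le f$, and so $\delta_x\preceq\delta_xQ_\lambda$. Also $p-Q_\lambda p=V_\lambda1\le1/\lambda$. By (6) and compactness,$$\delta_xQ_\lambda\to\delta_x\quad\text{weakly as }\lambda\to\infty. \tag{12}$$

Now suppose that $\nu V\le\mu V$, and let $f=u(\partial)-u$ with $u\in\mathcal U$. By (11), $\nu(\lambda V_\lambda f)\le\mu(\lambda V_\lambda f)$. Letting $\lambda\to\infty$ and using (12) gives $\nu(f)\le\mu(f)$. Together with (9), this proves
$$\mu\preceq\nu\iff\nu V\le\mu V. \tag{13}$$

**Step 5: the process.** The kernel $V$ need not preserve continuity, so we use the Ray–Knight compactification. Let $\mathcal R$ be the smallest family that contains $1$ and all $u_n(\partial)-u_n$ and is closed under sums, positive rational multiples, minima and $V$. It is a countable subset of $\mathcal P$.

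Let $\bar E$ be the closure of the image of $\iota:x\mapsto(f(x))_{f\in\mathcal R}$. This is a compact metrizable space. The map $\iota$ is a Borel injection, hence a Borel isomorphism onto a Borel set. Since the $u_n$ embed $E$ homeomorphically, there is a continuous $j:\bar E\to E$ with $j\circ\iota=\mathrm{id}$.

By the Stone–Weierstrass theorem, composition with $\iota$ identifies $C(\bar E)$ with the closed linear span of $\mathcal R$. This space is preserved by $V$. It is then preserved by every $V_\lambda$, by repeated use of
$$V_\lambda=\sum_{n\ge0}(\lambda_0-\lambda)^nV_{\lambda_0}^{\,n+1}\qquad\text{for }|\lambda-\lambda_0|\,\|p\|_\infty<1,$$
where $V_0=V$. Thus $V,V_\lambda,Q_\lambda$ extend to kernels $\bar V,\bar V_\lambda,\bar Q_\lambda$ on $\bar E$ that preserve continuity and satisfy the same identities.

The functions in $\mathcal R$ verify the hypothesis of Ray's theorem, which gives a process $\bar X$ with laws $\bar{\mathbb P}_z$. Set $X=j(\bar X)$ and $\mathbb P_x=\bar{\mathbb P}_{\iota(x)}$. Then $X$ is càdlàg, its law depends measurably on $x$, and $X_0=x$ almost surely by (12).

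It remains to check that the strong Markov property survives the projection. By (5), $\bar V(z,\cdot)$ determines all $\bar Q_\lambda(z,\cdot)$, and hence $\bar{\mathbb P}_z$. So it suffices to show, for every stopping time $\tau$, that
$$\bar V(\bar X_\tau,\cdot)=\bar V(\iota(X_\tau),\cdot)\qquad\mathbb P_x\text{-a.s. on }\{\tau<\infty\}. \tag{14}$$

Let $A\subseteq\{\tau<\infty\}$ be an event of positive probability determined at time $\tau$. Let $\bar\nu$ and $\nu$ be the conditional laws of $\bar X_\tau$ and $X_\tau$ given $A$. Since $\bar Q_\lambda(\iota(x),\cdot)$ is carried by $\iota(E)$, the path of $\bar X$ almost surely lies in $\iota(E)$ at almost every time. By the strong Markov property of $\bar X$, the measure $\nu_\lambda=\bar\nu\bar Q_\lambda$ is therefore carried by $\iota(E)$, which we identify with $E$.

The inequalities $\bar Q_\lambda f\le f$ for $f=(u_n(\partial)-u_n)\circ j$ show that $\nu\preceq\nu_\lambda$. By (9) and (5),
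$$\nu V\ge\nu_\lambda V=\bar\nu\bar V-\bar\nu\bar V_\lambda .$$
The last measure has mass at most $1/\lambda$, so $\nu V\ge\bar\nu\bar V$. Both sides have mass $\nu(p)$, because $\bar V1=p\circ j$. Hence they are equal. As $A$ is arbitrary and $C(\bar E)$ is separable, (14) follows.

The state $\partial$ is absorbing, since $Q_\lambda(\partial,\cdot)=\delta_\partial$. For bounded Borel $f$ with $f(\partial)=0$,
$$\mathbb E_x\int_0^\infty e^{-\lambda t}f(X_t)\,dt=V_\lambda f(x).$$
Letting $\lambda\to0$ shows that $V$ is the Green kernel of $X$ and that $\mathbb E_x[\zeta]=p(x)$. Statement (c) now follows from (13) and (1). ∎

### B.2 Proof of Theorem 1: (c) implies (b) and formula (2)

The argument is classical. Let $(V_\lambda)$ be the resolvent of the process killed at $\zeta$, so that (5) holds. Put $\xi=\inf_{\mu\in\mathcal F}\mu V$. For each $\mu\in\mathcal F$ we have $\lambda\xi V_\lambda\le\lambda\mu VV_\lambda\le\mu V$. Hence $\lambda\xi V_\lambda\le\xi$.

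The positive measure $\theta_\lambda=\lambda(\xi-\lambda\xi V_\lambda)$ has mass
$$\lambda\xi(1-\lambda V_\lambda1)\le\lambda\mu V(1-\lambda V_\lambda1)=\mu(\lambda V_\lambda1)\le1 .$$
Complete it to a probability measure by adding mass at $\partial$. By (5), $\theta_\lambda V=\lambda\xi V_\lambda$. These measures increase with $\lambda$, because
$$\lambda'\xi V_{\lambda'}-\lambda\xi V_\lambda=(\lambda'-\lambda)(\xi-\lambda\xi V_\lambda)V_{\lambda'}\ge0\qquad\text{for }\lambda'>\lambda .$$
Their limit is $\xi$, since $\xi(\{\partial\})=0$ and $\lambda V_\lambda1\to1$ off $\partial$.

By (1), the $\theta_\lambda$ are upper bounds of $\mathcal F$ and decrease in the order $\preceq$. Let $\theta$ be a weak limit point as $\lambda\to\infty$. It is an upper bound of $\mathcal F$, so $\theta V\le\xi$. It also satisfies $\theta\preceq\theta_\lambda$ for all $\lambda$, so $\theta V\ge\xi$. Thus $\theta V=\xi$, and (1) shows that $\theta=\bigvee\mathcal F$. Uniqueness in (2) follows from (1) and antisymmetry.

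Finally, (b) trivially implies (a). ∎

### B.3 Proof of Corollary 1

Part (i) follows from (2), since the infimum of measures commutes with adding a fixed measure and with nonnegative scaling.

For (ii), suppose that the order is increasing, and let $x\le y$. Then $\delta_x\preceq\delta_y$, so $X_\tau=y$ almost surely under $\mathbb P_x$ for some stopping time $\tau$. The entrance time $\sigma$ of $[y,1]$ satisfies $\sigma\le\tau$. Comparing the occupation measures after $\sigma$ and after $\tau$, and using (1), we see that the law of $X_\sigma$ lies below $\delta_y$. It is carried by $[y,1]$, so it also lies above $\delta_y$. Hence it equals $\delta_y$.

Conversely, the entrance property gives $\delta_x\preceq\delta_y$ for $x\le y$. So every test function is increasing. ∎

## C Proofs for results in Section 4

**Proof of Theorem 2.** Suppose that there are $u,v\in\mathcal U$ and $x,y\in\mathbb R^d$ with $u(x)>u(y)$ and $v(y)>v(x)$. Let $z$ and $\partial$ be the componentwise minimum and maximum of $x$ and $y$.

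By Lemma 1, the set $\mathcal M'=\{\mu\in\mathcal M:\mu\preceq\delta_\partial\}$ is a domain. It contains $\delta_z,\delta_x,\delta_y$, is closed under suprema of pairs, and has the greatest element $\delta_\partial$. So Appendix A applies to $\mathcal M'$.

Put $K=\{x,y,\partial\}$ and
$$u_1=(u-u(y))_+,\qquad u_2=(v-v(x))_+ .$$
Both functions belong to $\mathcal U$. Since $\delta_z\preceq\delta_y$ and $\delta_z\preceq\delta_x$, we have $R_Ku_1(\delta_z)=R_Ku_2(\delta_z)=0$.

On the other hand, $u_1+u_2\ge c$ on $K$, where $c=\min\{u_1(x),u_2(y)\}>0$. Apply Proposition 2 with $g=(2-2(u_1+u_2)/c)_+$ and $\varepsilon=c/5$. It gives a probability measure $\nu$ that is carried by $\{u_1+u_2>c/2\}$ and satisfies $\nu(u_1+u_2)\le2c/5$. This is a contradiction.

Thus, for any $x$ and $y$, either $u(x)\le u(y)$ for all $u\in\mathcal U$, or $u(y)\le u(x)$ for all $u\in\mathcal U$. Choose a sequence $(v_n)$ that is dense in $\mathcal U$ for locally uniform convergence, and set
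$$\Lambda=\sum_n2^{-n}\arctan v_n .$$
This function is continuous and increasing. If $u(x)>u(y)$ for some $u\in\mathcal U$, then $v_n(x)\ge v_n(y)$ for all $n$, with strict inequality for some $n$. So $\Lambda(x)>\Lambda(y)$. Equivalently, $\Lambda(x)\le\Lambda(y)$ implies $u(x)\le u(y)$ for all $u\in\mathcal U$, as required.

For $d\ge2$, no continuous map from $\mathbb R^d$ to $\mathbb R$ is injective. Hence two distinct point masses are equivalent under $\preceq$. ∎

**Proof of Proposition 1.** Let $E=\mathbb R^d\cup\{\partial\}$ be the one-point compactification. Time-change Brownian motion $B$ by the inverse of the clock $\int_0^te^{-|B_s|^2}ds$, and send it to $\partial$ when the clock runs out. This is an absorbed Markov process with
$$V(x,dy)=c_d\,|x-y|^{2-d}e^{-|y|^2}\,dy ,$$
and $V$ preserves $C(E)$. By Remark 1 and Theorem 1, there is a probability measure on $E$ whose restriction $\mu^*$ to $\mathbb R^d$ has the stated potential.

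Fix $\mu\in\mathcal F$ and put $m=N\mu-N\mu^*\ge0$. The members of $\mathcal F$ have a common mean and a common bounded support. By Taylor's formula, their potentials differ by $O(|y|^{-d})$ at infinity, uniformly over $\mathcal F$. Hence $m(y)=O(|y|^{-d})$ almost everywhere. In the sense of distributions, $\mu^*-\mu=c\,\Delta m$ for some $c>0$.

Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth and radially decreasing, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$. The integral of $m$ over $\{R\le|y|\le2R\}$ is $O(1)$. For smooth Lipschitz $\varphi$ it follows that
$$(\mu^*-\mu)(\chi_R\varphi)=c\int m\,\chi_R\,\Delta\varphi\,dy+O(1/R).$$

Taking $\varphi=1$ shows that $\mu^*(\mathbb R^d)=1$. For $\varphi=(1+|y|^2)^{1/2}$ the function $m\Delta\varphi$ is integrable, so $\mu^*$ has finite mean. For convex $\varphi$ the integral is nonnegative, so $\mu(\varphi)\le\mu^*(\varphi)$. Mollification and monotone approximation extend this to all real convex functions. ∎

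## D Proof for the result in Section 5

**Proof of Theorem 3.** Sufficiency follows from Theorem 1(b) and (c) of Mao, Wang and Wu (2022). They state that MA and WR agree for ES on convex $\preceq_2$-bounded sets, and for VaR on $\preceq_1$-bounded sets.

For necessity, let $\rho=\rho_h$ satisfy $\preceq$-cEMA. Applying cEMA to the segment between comparable measures shows that $\mu\preceq\nu$ implies $\rho(\mu)\le\rho(\nu)$. Since the order is increasing, $\mu\preceq_1\nu$ implies $\mu\preceq\nu$.

*Case 1: the order is $\preceq_1$.* The Stieltjes measure $dh$ has no atom at $0$ or $1$. If it is not a point mass, its support contains points $0<a<b\le1$. Choose $c\in(a,b)$ and $0<\eta<\min\{a,\,c-a,\,b-c\}$, and put $b'=\min\{b+\eta,1\}$.

For $r\ge r'$, let $[r,r']$ denote the distribution whose survival function equals $r$ on $[0,1/2)$ and $r'$ on $[1/2,1)$. Its risk is $(h(r)+h(r'))/2$. The supremum of $[b',0]$ and $[c,a+\eta]$ is $[b',a+\eta]$.

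Every mixture $[r,r']$ of these two distributions has $r\le b'$ and $r'\le a+\eta$. In addition, it has either $r\le(b'+c)/2<b$ or $r'\le(a+\eta)/2<a$. As $a$ and $b$ are in the support of $dh$, the risks of the mixtures stay a fixed positive amount below the risk of the supremum. This contradicts cEMA. So $dh$ is a point mass in $(0,1)$, and $\rho$ is a VaR.

*Case 2: the order is not $\preceq_1$.* We first show that $h$ is absolutely continuous. There are $\mu\preceq\nu$ and $t<x$ in $[0,1]$ such that $\mu([x,1])>\nu((t,1])$. By Lemma 1, $\mu|_{[x,1]}\preceq\nu_1$ for some $\nu_1\le\nu$, and $\nu_1$ must charge $[0,t]$. Normalizing and using $\preceq_1$ on both sides gives
$$\delta_x\preceq(1-q)\delta_t+q\delta_1\qquad\text{for some }q\in[0,1).$$

Let $0<r_0<r\le1$ and $0<\varepsilon\le r-r_0$. Apply this replacement to mass $\varepsilon$ at $x$ in the distribution $(1-r)\delta_t+(r-r_0)\delta_x+r_0\delta_1$. The risk cannot decrease, so
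$$(x-t)\big[h(r)-h(r-(1-q)\varepsilon)\big]\le(1-x)\big[h(r_0+q\varepsilon)-h(r_0)\big].$$
If $h$ is differentiable at $r_0<1/2$, the right side is $O(\varepsilon)$, independently of $r$. So $h$ is Lipschitz on $[2r_0,1]$. Such points $r_0$ can be taken arbitrarily small, and $h(0+)=0$. Hence the increasing function $h$ is absolutely continuous.

Now let $r_1>r_2$ be points of differentiability in $(0,1)$ at which $A=h'(r_1)$ and $B=h'(r_2)$ differ. Such a pair exists because $\rho$ is not the mean. For $y\in(0,1)$, put
$$\kappa=(1-r_1)\delta_0+(r_1-r_2)\delta_y+r_2\delta_1,\qquad\psi_y(x)=A\min\{x,y\}+B(x-y)_+ .$$
On $[0,1)$ the survival function of $\kappa$ takes only the values $r_1$ and $r_2$. Hence, uniformly in $\mu$,
$$\rho\big((1-\varepsilon)\kappa+\varepsilon\mu\big)=\rho(\kappa)+\varepsilon(\mu-\kappa)(\psi_y)+o(\varepsilon).$$

Apply cEMA to the segment between $(1-\varepsilon)\kappa+\varepsilon\mu$ and $(1-\varepsilon)\kappa+\varepsilon\nu$, for arbitrary $\mu$ and $\nu$. By Corollary 1(i), its supremum is $(1-\varepsilon)\kappa+\varepsilon(\mu\vee\nu)$. Comparing first-order terms gives
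$$(\mu\vee\nu)(\psi_y)=\max\{\mu(\psi_y),\nu(\psi_y)\}\qquad\text{for all }y\in(0,1).$$
Since $A\ne B$, the function $y\mapsto\mu(\psi_y)$ determines $\mu$: its derivative is $(A-B)\mu((y,1])$ almost everywhere. As $\mu\preceq\nu$ is equivalent to $\mu\vee\nu=\nu$, we conclude that
$$\mu\preceq\nu\iff\mu(\psi_y)\le\nu(\psi_y)\ \text{ for all }y\in(0,1). \tag{15}$$

Suppose that $A>0$, and put $\theta=A/(2\max\{A,B\})$. For every $y$ we have $\theta\psi_y(1)\le\psi_y(1/2)$. This follows from concavity if $A>B$, and from $Ax\le\psi_y(x)\le Bx$ if $A<B$. By (15), $(1-\theta)\delta_0+\theta\delta_1\preceq\delta_{1/2}$. Lemma 1 then gives $\delta_1\preceq\delta_{1/2}$, which contradicts antisymmetry. Therefore $A=0<B$, and (15) says that $\preceq$ is $\preceq_2$.

This argument applies to every such pair $r_1>r_2$. So if $h'(r_1)>0$, then $h'(r_2)=h'(r_1)$ at all smaller points of differentiability. Consequently $h'$ is almost everywhere a positive constant on some interval $(0,a)$ and zero on $(a,1)$. By absolute continuity, $h(r)=\min\{r/a,1\}$. Since $\rho$ is not the mean, $a<1$ and $\rho=\mathrm{ES}_{1-a}$. ∎

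## References

Alfsen, E. M. (1971). *Compact Convex Sets and Boundary Integrals*. Springer.

Aliprantis, C. D. and Tourky, R. (2007). *Cones and Duality*. American Mathematical Society.

Bliedtner, J. and Hansen, W. (1986). *Potential Theory: An Analytic and Probabilistic Approach to Balayage*. Springer.

Chambers, C. P., Miller, A., Wang, R. and Wu, Q. (2024). Max- and min-stability under first-order stochastic dominance. arXiv:2403.13138.

Choquet, G. and Deny, J. (1956). Modèles finis en théorie du potentiel. *Journal d'Analyse Mathématique*, 5, 77–135.

Fitzsimmons, P. J. (1991). Skorokhod embedding by randomized hitting times. In *Seminar on Stochastic Processes, 1990*. Birkhäuser.

Getoor, R. K. (1975). *Markov Processes: Ray Processes and Right Processes*. Lecture Notes in Mathematics 440. Springer.

Hervé, R.-M. (1962). Recherches axiomatiques sur la théorie des fonctions surharmoniques et du potentiel. *Annales de l'Institut Fourier*, 12, 415–571.

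Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability*, 5, 899–912.

Kertz, R. P. and Rösler, U. (2000). Complete lattices of probability measures with applications to martingale theory. In *Game Theory, Optimal Stopping, Probability and Statistics*. Institute of Mathematical Statistics.

Knight, F. and Orey, S. (1964). Construction of a Markov process from hitting probabilities. *Journal of Mathematics and Mechanics*, 13, 857–873.

Kupper, M. and Zapata, J. M. (2024). Maxitive functions with respect to general orders. arXiv:2403.06613.

Mao, T., Wang, R. and Wu, Q. (2022). Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370.

Meyer, P.-A. (1966). *Probability and Potentials*. Blaisdell.

Mokobodzki, G. (1970). Cônes de potentiels et noyaux subordonnés. In *Potential Theory* (C.I.M.E., Stresa, 1969). Cremonese.

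Müller, A. and Scarsini, M. (2006). Stochastic order relations and lattices of probability measures. *SIAM Journal on Optimization*, 16, 1024–1043.

Nendel, M. (2019). A note on stochastic dominance and compactness. arXiv:1909.03740.

Ray, D. (1959). Resolvents, transition functions, and strongly Markovian processes. *Annals of Mathematics*, 70, 43–72.

Rost, H. (1971). The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14, 1–16.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423–439.

Yang, F. and Yang, K. H. (2026). Stochastic optimization and coupling. arXiv:2603.11448.
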